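# A Tight Logarithmic Threshold for the Maximum Rate of Networked Computation under the Unique Games Conjecture

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal N$ be an undirected capacitated network with $n$ vertices, and let a DAG $\mathcal G$ describe the computation of a function of data held in $\mathcal N$. Vyavahare, Limaye, Diwan and Manjunath proved that finding the maximum rate of computation is MAX SNP-hard. Assuming the Unique Games Conjecture and P $\ne$ NP, we show that the best polynomial time approximation ratio is $\Theta(\log n)$.

For every large $n$ we give one fixed capacitated network on which, under the conjecture, approximating the rate within $\Omega(\log n)$ is NP-hard. This holds when $\mathcal G$ has unit weights, in-degree at most two and out-degree at most two. The main step is an unconditional logarithmic integrality gap for a problem in which multicast trees are required to meet. We also give an exact algorithm for tree networks and an $O(\log n)$-approximation for all networks. Both are unconditional and apply to arbitrary DAGs, with recomputation allowed.

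**Index Terms.** In-network computation, maximum computation rate, hardness of approximation, integrality gap, packing linear program.

## I. Introduction

A user of a network often needs only a function of data that is stored in many places. Evaluating parts of this function inside the network saves bandwidth and raises the rate at which results arrive. In the model of Vyavahare et al. [1], the function is given by a DAG. A value sent over a link can serve any number of later operations, and a value may be computed at several vertices. The maximum rate is the optimum of a packing linear program called CALP.

**Example 1.** Let $\mathcal N$ be a triangle with unit capacities, with a source of $W$-bit values at each vertex. The sink needs a one-bit comparison of every pair of values, so every pair must meet at some vertex. This takes at least two transmissions of $W$ bits. Sending two of the values to the third vertex achieves that bound. Using the three such schedules equally often gives rate $(3/2-o(1))/W$, which is asymptotically optimal.

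We ask how well such schedules can be chosen in general. It turns out that deciding where values should meet already accounts for the full approximation hardness of the problem.

### A. Complexity of the Maximum Rate

Shah, Dey and Manjunath [2] solved the problem when $\mathcal G$ is a tree. For DAGs, the main theorem of [1] states that CALP is MAX SNP-hard on a three-vertex network, with bounded weights and with bounded degree at every vertex other than the sink. That theorem excludes only ratios close to one.

Related models have been studied recently. Yang [3] gives exact algorithms for placing computation graphs of bounded treewidth. Papp, Böhnlein and Yzelman [4] prove inapproximability for partitioning and scheduling objectives that allow replication.

We raise the hardness of CALP to $\Omega(\log n)$ (Theorem 1). The result assumes the Unique Games Conjecture (UGC) of Khot [5]. A proof of the conjecture has been announced [6], and we keep it as an explicit hypothesis.

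### B. Relating Max Rate to a Meeting Problem

The strongest related lower bounds concern 0-extension with $k$ terminals, which [1] connects to schedules without recomputation. Under the UGC, that problem was known to be hard within $\Omega(\sqrt{\log k})$ [7], [8]. Chen and Zhu [9] recently improved this to $\Omega(\log^{1-\varepsilon}k)$ for every $\varepsilon>0$. However, 0-extension has an $O(\log k/\log\log k)$-approximation [10], so it cannot supply a logarithmic bound.

We use instead the *meeting problem* suggested by Example 1, and prove that its local relaxation has integrality gap $\Omega(\log n)$ (Theorem 2). Our network uses the randomized extensions of Schwartz and Tur [11]. The plan of stacking such extensions, partitioning small sets by local sparsity, and arguing upward through the levels is that of Chen and Zhu [9]. The sparsity method goes back to [12], [13].

Two ingredients are new here. First, large groups of trees that must meet impose constraints at all levels while the fractional cost stays constant (Lemmas 2–4). Second, this needs products of expanders, which have many short cycles, so we prove a partition lemma that tolerates them (Lemmas 1 and 8). The passage from the gap to hardness follows Kumar, Manokaran, Tulsiani and Vishnoi [14].

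### C. Approximation Algorithms

In [1], CALP is solved exactly on two-vertex networks. For arbitrary networks and DAGs, the ratio obtained there is $O(\log n)$ times the maximum out-degree, and it applies only to schedules without recomputation. We extend the exact algorithm to all tree networks (Theorem 3). With Räcke's decomposition [15], this gives an $O(\log n)$-approximation for CALP itself (Theorem 4), matching Theorem 1.

## II. Notations and Problem Definition

Logarithms and entropies $\mathbf H$ are in base two. The network $\mathcal N=(V,E)$ is undirected and connected, with positive rational capacities $c(e)$. The schema $\mathcal G=(\Omega,\Gamma)$ is a DAG with a single sink. Each $\omega\in\Omega$ produces a value of $w(\omega)$ bits, carried by all its outgoing edges. The sources and the sink are called *terminals*. Each terminal has a prescribed network vertex, and several may share a vertex, as in the reduction of [1].

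### A. Embeddings and CALP

**Definition 1 (Embedding).** An embedding $\mathcal E$ gives every $\omega$ a nonempty set $A_\omega\subseteq V$ of vertices that compute it and a set $E_\omega\subseteq E$ of links that carry it, such that:

1. For a terminal $\omega$, the set $A_\omega$ consists of its prescribed vertex.
2. For $(\omega,\omega')\in\Gamma$, every vertex of $A_{\omega'}$ is joined to $A_\omega$ by a path in $E_\omega$, possibly of length zero.

The load of a link is $r_{\mathcal E}(e)=\sum_{\omega:\,e\in E_\omega}w(\omega)$.

This records the embeddings of [1] by values rather than by paths. Redundant computations and transmissions are excluded in [1], and they never increase the rate. The capacity achieving linear program is
$$R(\mathcal N,\mathcal G)=\max\Big\{\sum_{\mathcal E}x(\mathcal E):\ \sum_{\mathcal E}r_{\mathcal E}(e)x(\mathcal E)\le c(e)\ \ \forall e,\quad x\ge0\Big\}.$$
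For any lengths $y(e)\ge0$, summing the constraints gives
$$R(\mathcal N,\mathcal G)\cdot\min_{\mathcal E}\sum_e r_{\mathcal E}(e)y(e)\ \le\ \sum_e c(e)y(e).\tag{1}$$

### B. The Meeting Problem

**Definition 2.** A *meeting instance* consists of a connected graph with positive rational lengths $y$, a set of *agents*, each with a *home* vertex, and a family of sets of agents called *groups*.

A *solution* gives each agent $p$ a connected subgraph $T_p$ containing its home, so that the subgraphs of each group have a common vertex. Its cost is the average over agents of the total length $y(T_p)$.

A *fractional solution* gives each agent a distribution $\mathcal D_p$ on such subgraphs. For each group, these distributions must have a coupling under which a common vertex always exists. Its cost is the average expected length.

## III. Complexity of CALP

**Theorem 1.** *Assume the UGC. There is an absolute constant $\kappa>0$ such that, for every sufficiently large $n$, there is a capacitated network $\mathcal N_n$ on $n$ vertices for which approximating $R(\mathcal N_n,\mathcal G)$ within a factor $\kappa\log n$ is NP-hard. This holds even when:*

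1. *Every vertex of $\mathcal G$, including the sink, has in-degree and out-degree at most two.*
2. *Every weight is one.*

*The network and its capacities are fixed. The input is $\mathcal G$ and the placement of its terminals.*

The proof rests on the following unconditional result.

**Theorem 2.** *For every sufficiently large power of two $g$, there is a meeting instance on a graph with $2^{O(g)}$ vertices that has a fractional solution of cost at most $11$ and no solution of cost at most $g/32$.*

**Proof Outline:**

1. We construct the instance of Theorem 2.
2. We show that a cheap solution would have meeting points of low entropy. These cannot be close to most homes, which proves Theorem 2.
3. We convert the gap into hardness of the meeting problem on a fixed graph.
4. We encode meeting instances as DAGs, which proves Theorem 1.

### A. Step 1 of the proof

**Parameters.** Let $q_1$ be a sufficiently large absolute constant that is a power of two, and let $q_{j+1}=q_j^{100}$. Constants in $O(\cdot)$ in the lemmas below do not depend on $q_1$. We take $g$ large in terms of $q_1$. Let $h$ be the least integer with $2^{q_h/2}>g$. Put
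$$\lambda_1=g,\qquad \lambda_{j+1}=8\lambda_j/q_{j+1}^{25},\qquad B_j=q_j^{25}\lambda_j .$$

Take a rooted tree of depth $h$, whose nodes we call *indices*. The root has level $0$, and each index of level $j-1$ has $q_j^{24}$ children. If $N_j$ is the number of indices of level $j$, then
$$2^jN_j\le q_j^{25},\qquad \lambda_j\ge g/q_j^{26},\qquad q_h\le(2\log g)^{100}.\tag{2}$$

An index $\nu$ of level $j\ge1$ owns $q_j$ coordinates $x_{\nu,i}\in\{0,1\}^{\lambda_j}$. The vertices of our graph $M$ are the settings $x$ of all coordinates.

The children of one index of level $j$ own $B_{j+1}=8\lambda_j$ bits in total. The number of bits falls by a factor $q_j/8$ from level $j$ to level $j+1$. Hence $\log|M|\le2B_1=2q_1^{25}g$. For the same reason, the grandchildren and lower descendants of an index of level $j$ own at most $\lambda_j/q_j^2$ bits.

**Edges.** Bounded degree expanders exist in every size [16]. So there are absolute constants $D,C_0$ and, for every $\lambda$, permutations $\tau_1=\mathrm{id},\tau_2,\dots,\tau_D$ of $\{0,1\}^\lambda$ such that
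$$\mathbb E_{u,v}\|f(u)-f(v)\|_1\le C_0\,\mathbb E_{u,r}\|f(u)-f(\tau_ru)\|_1\tag{3}$$
for every vector-valued $f$. For indicator functions this is edge expansion, and the general case follows by integrating over level sets.

A *generator* of level $j$ is a pair $s=(i,r)\in[q_j]\times[D]$. For an index $\nu$ of level $j$, the *move* $\sigma_{\nu,s}$ changes $x$ as follows.

- It applies $\tau_r$ to $x_{\nu,i}$.
- For each $k>j$, it applies a permutation $\pi_{j,k,s,\beta}$ to the joint setting of the level-$k$ coordinates below $\nu$. Here $\beta$ is the old setting of levels $j,\dots,k-1$ in the subtree of $\nu$.

The permutations $\pi_{j,k,s,\beta}$ are chosen uniformly and independently. Each move is a bijection, since it can be inverted level by level. Moves at indices with disjoint subtrees commute.

Join every $x$ to $\sigma_{\nu,s}x$ by an edge of length $2^{-j}/N_j$. The graph $M$ is connected, because the coordinates can be set one level at a time from the top. We keep loops and parallel edges during the analysis. Deleting the loops and keeping a shortest edge in each parallel class changes neither optimum.

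Let $M_j$ be the graph obtained by erasing all levels greater than $j$, and put $M_{h+1}=M_h=M$. *Distance* refers to the lengths in $M$, and *hops* count edges. The degrees in $M_j$ and $M_{j+1}$ are at most $q_{j+1}^{27}<2^{q_j}$. Therefore
$$\text{a ball of }d\text{ hops in }M_j\text{ or }M_{j+1}\text{ has at most }2^{q_jd}\text{ vertices.}\tag{4}$$

**Lemma 1.** *The permutations can be chosen so that the following holds for every $j<h$, with $q=q_j$. Every vertex set $U$ of $M_{j+1}$ with $|U|\le2^{2\lambda_j}$ has a random partition such that:*

1. *Each edge inside $U$ is cut with probability at most $2^{q/3}/g$.*
2. *The projection of each part to $M_j$ has diameter at most $g2^{-q/5}$ hops in $M_j$.*

The proof is in Appendix A. Fix such a choice.

**Agents.** Let $L_j=q_j^8$. An agent is a pair $p=(x,a)$, where $x\in V(M)$ is its home. Its *state* $a$ assigns to each index $\nu$ of level $j\ge1$ a generator $s_\nu$ and a clock $t_\nu\in\{0,\dots,L_j-1\}$. Let $Z$ be the set of all agents and $\mathcal A$ the set of states. By (2), $\log|\mathcal A|$ is polylogarithmic in $g$, so
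$$|\mathcal A|^2\le2^{\lambda_j/q_j^2}\qquad(1\le j\le h).\tag{5}$$

A *tick at $\nu$* increases $t_\nu$ by one if $t_\nu<L_j-1$. Otherwise the tick *wraps*: it replaces $x$ by $\sigma_{\nu,s_\nu}x$, sets $t_\nu=0$, and replaces $s_\nu$ by any generator. In a *random tick*, the new generator is uniform.

Let $Z_\mu$ consist of the agents whose clocks are zero at $\mu$ and at all its ancestors. For the root, $Z_\mu=Z$. A random tick at a child of $\mu$ preserves the uniform distribution on $Z_\mu$.

Suppose that the children of $\mu$ have level $j$ and that $b\in Z_\mu$. Write $b\to_\mu p$ if $p$ arises from $b$ by one tick at each member of a set $J(b,p)$ of at most $q_j^{12}$ children of $\mu$. This set may be empty, and it is determined by the two states.

**Groups.** Take any agent $b$. For every non-leaf $\mu$ with $b\in Z_\mu$, add at most $2^{q_j}$ agents $p$ with $b\to_\mu p$, where $j$ is the level of the children of $\mu$. Every set obtained in this way is a group.

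**Lemma 2.** *This instance has a fractional solution of cost at most $11$.*

The proof is in Appendix B.

### B. Step 2 of the proof

Suppose that $(T_p)$ is a solution of cost at most $g/32$. When considering a non-leaf index $\mu$, let $j$ be the level of its children and write
$$q=q_j,\qquad\lambda=\lambda_j,\qquad L=L_j,\qquad \epsilon=8gq^{13}2^{-q}.$$
Call $p\in Z_\mu$ *cheap at $\mu$* if $y(T_p)\le gq^{13}$. The density of $Z_\mu$ in $Z$ is $\prod_{i<j}L_i^{-1}\ge1/q$. By Markov's inequality, all but a fraction $q^{-12}$ of $Z_\mu$ is cheap.

**Lemma 3.** *There is a map $\rho:Z\to V(M)$, with $\rho(b)\in T_b$, that has the following property. For every non-leaf $\mu$ and every $p$ cheap at $\mu$, the set*
$$\{\rho(b):\ b\text{ cheap at }\mu,\ b\to_\mu p\}$$
*contains at most $2^q$ points at pairwise distances greater than $\epsilon$.*

*Proof.* If an agent is cheap at $\mu$, the vertices of its subgraph split into at most $2^q$ classes of diameter at most $\epsilon/4$. To see this, cut an Euler tour of a spanning tree into equal arcs.

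Fix $b$. For every $\mu$ at which $b$ is cheap, examine each class of $T_b$. If some $p$ with $b\to_\mu p$ has $T_p$ disjoint from the class, select one such $p$. The selected agents, over all $\mu$, form a group with $b$. Let $\rho(b)$ be a common vertex of that group.

No agent was selected for a class containing $\rho(b)$. Hence $\rho(b)$ is within $\epsilon/4$ of $T_p$ whenever $b$ is cheap at $\mu$ and $b\to_\mu p$. If $p$ is also cheap, two points within $\epsilon/4$ of the same class of $T_p$ are within $3\epsilon/4$ of each other. ∎

The next lemma extracts meeting points that move very little under a tick.

**Lemma 4.** *Let $\mathcal B\subseteq Z_\mu$ be a set of cheap agents. There are distributions $Q(p)$, for $p\in Z_\mu$, such that:*

1. *Each $Q(p)$ is either concentrated on a symbol $\bot$ or supported on $\{b\in\mathcal B:b\to_\mu p\}$. The second case holds whenever $p\in\mathcal B$.*
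2. *Let $p$ be uniform in $Z_\mu$, and let $p'$ result from a random tick at a uniform child $\nu$. Samples from $Q(p)$ and $Q(p')$ can be coupled so that, with overall probability at least $1-8q^{-11}$, either both are $\bot$ or their images under $\rho$ are within distance $\epsilon$.*

*Proof.* For cheap $p$ and $0\le k\le q^{12}$, let $P_k(p)$ be a largest subset of
$$\{b\in\mathcal B:\ b\to_\mu p,\ |J(b,p)|\le k\}$$
whose images are pairwise more than $\epsilon$ apart. For other $p$, let $P_k(p)=\emptyset$.

Put $\phi(m)=\sum_{i=1}^m1/i$. By Lemma 3, $\phi(|P_k(p)|)\le q$. So for some $k<q^{12}$,
$$\mathbb E\,\phi(|P_{k+1}(p)|)-\mathbb E\,\phi(|P_k(p)|)\le q^{-11}.\tag{6}$$
Let $Q(p)$ be uniform on $P_k(p)$, or concentrated on $\bot$ if that set is empty. Property 1 holds.

Write $\alpha=|P_k(p)|$, $\alpha'=|P_k(p')|$, $\beta=|P_{k+1}(p')|$ and $m=\max(\alpha,\beta)$. If $p'$ is cheap, let $A=\{b\in P_k(p):\nu\notin J(b,p)\}$. Otherwise let $A=\emptyset$.

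Form a bipartite graph between copies of $A$ and $P_k(p')$, joining agents whose images are within $\epsilon$. Every independent set is a candidate for $P_{k+1}(p')$, so it has size at most $\beta$. By König's theorem there is a matching of size at least $|A|+\alpha'-\beta$.

If $m=0$, both samples are $\bot$. Otherwise give each matched pair probability $1/m$ and complete the coupling arbitrarily. It fails with probability at most
$$\frac{m-|A|}{m}+\frac{m-\alpha'}{m}\le2\phi(m)-\phi(|A|)-\phi(\alpha').$$
Since $|A|\le\min(\alpha,\beta)$, we have $\phi(m)\le\phi(\beta)+\phi(\alpha)-\phi(|A|)$. The failure probability is therefore at most
$$2[\phi(\beta)-\phi(\alpha')]+3[\phi(\alpha)-\phi(|A|)]+[\phi(\alpha')-\phi(\alpha)].$$
Both $p$ and $p'$ are uniform. Thus the first bracket has mean at most $q^{-11}$ by (6), and the last has mean zero. By concavity, the middle bracket is at most $q$ times the fraction of $P_k(p)$ omitted from $A$. Its mean is at most $q(q^{12}/q^{24}+q^{-12})=2q^{-11}$. ∎

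Let $\rho_j$ be the projection of $\rho$ to $M_j$. Write $b_{-\mu}$ for all the data of $b$ except the coordinates owned by the children of $\mu$. In particular, $b_{-\mu}$ includes the whole state.

**Lemma 5.** *For every non-leaf $\mu$ and uniform $b\in Z_\mu$,*
$$\mathbf H(\rho_j(b)\mid b_{-\mu})\le3B_j/q_j .$$

*Proof.* We use downward induction on $j$. The argument below includes the base case $j=h$.

*(i) The exceptional agents.* Let $\nu$ be a child of $\mu$. Call $b\in Z_\nu$ *typical at $\nu$* if at least a fraction $2^{-\lambda/q^2}$ of the ways to rewrite the coordinates of the children of $\nu$ leave $\rho_{j+1}(b)$ unchanged. If $j=h$, every agent is typical. Otherwise, the induction hypothesis and Markov's inequality bound the atypical fraction of $Z_\nu$ by
$$\frac{3B_{j+1}/q_{j+1}}{\lambda/q^2}=24q^{-98}.$$
Call $b\in Z_\mu$ *good* if it is cheap at $\mu$ and typical at every child $\nu$ with $t_\nu=0$. All but a fraction $2q^{-12}$ of $Z_\mu$ is good.

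A *direction* is a pair $(\nu,i)$, with $\nu$ a child of $\mu$ and $i\in[q]$. The *line* of $b$ in this direction is obtained by varying only $x_{\nu,i}$. Call $b$ *rare* in this direction if its value of $\rho_j$ is taken on less than a fraction $2^{-\lambda/q}$ of the line.

Let $\mathcal B$ be the set of good agents that are rare in more than a fraction $1/q$ of the directions. We will show that $\mathcal B$ has density $O(q^{-2})$ in $Z_\mu$. Apply Lemma 4 to $\mathcal B$.

*(ii) A sequence of ticks.* Choose a uniform $p_0\in Z_\mu$ and a uniform child $\nu$. Apply $2L$ random ticks at $\nu$ to obtain $p_1,\dots,p_{2L}$. Given this sequence, draw $b_l\sim Q(p_l)$, coupling consecutive samples by Lemma 4.

Let $p'$ and $p''$ be the agents just after the first and second wraps. Let $b^*$ be the sample attached to $p''$, replaced by $\bot$ if its clock at $\nu$ is nonzero. Such a replacement requires $\nu\in J(b_l,p_l)$ for some $l\ge1$. For fixed $l$, the pair $(b_l,p_l)$ is independent of $\nu$. So a replacement has probability at most $2Lq^{12}/q^{24}=2q^{-4}$. Consequently, except with probability $O(q^{-3})$,
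$$b_0=b^*=\bot\quad\text{or}\quad \operatorname{dist}(\rho(b_0),\rho(b^*))\le2L\epsilon.\tag{7}$$

Let $(i,r)$ be the generator drawn at the first wrap, and let $u$ be the coordinate $x_{\nu,i}$ of $p'$. Let $\Sigma$ record $\nu$, $i$ and all coordinates of $p'$ except $x_{\nu,i}$ and those strictly below $\nu$. We use four facts.

- The direction $(\nu,i)$ is uniform and independent of $(p_0,b_0)$.
- Given $\Sigma$, the pair $(u,r)$ is uniform.
- Given $(\Sigma,u,r)$, the law of $b_0$ does not depend on $r$.
- Given $(\Sigma,u,r)$, the agent $p''$ is uniform among the agents of $Z_\nu$ that agree with $\Sigma$ and have $x_{\nu,i}=\tau_ru$. So the law of $b^*$ depends only on $(\Sigma,\tau_ru)$.

These hold because moves are bijections and new generators are drawn independently.

*(iii) Short lists.* Let $\Lambda(\Sigma,v)$ be the set of possible values of $\rho_{j+1}(b^*)$ given $\Sigma$ and $\tau_ru=v$. The states of $b^*$ and $p''$, together with $(\Sigma,v)$, determine all coordinates of $b^*$ that are not strictly below $\nu$. The coordinates below the children of $\nu$ have at most $2^{\lambda/q^2}$ settings. For each setting, typicality at $\nu$ leaves at most $2^{\lambda/q^2}$ values of $\rho_{j+1}$. By (5),
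$$|\Lambda(\Sigma,v)|\le2^{3\lambda/q^2}.$$

Suppose $j<h$. Let $U_\Sigma$ consist of the vertices of $M_{j+1}$ within $g2^{-q/2}$ hops of $\bigcup_v\Lambda(\Sigma,v)$. By (2) and (4), $|U_\Sigma|\le2^{2\lambda}$. A path of length at most $2L\epsilon$ projects to at most $2L\epsilon\,q_{j+1}^{25}\le g2^{-q/2}$ hops in $M_{j+1}$. So a path witnessing (7) projects into $U_\Sigma$, and the partition of Lemma 1 cuts it with probability at most $2^{-q/6}$. For each $\Sigma$, fix a partition that does at least this well on average. Make every vertex outside $U_\Sigma$ a singleton part.

If $j=h$, then $2L\epsilon$ is smaller than every edge length, and we use the partition into singletons.

Label an agent $b$ by the part containing $\rho_{j+1}(b)$, and label $\bot$ by itself. Let $\eta_\Sigma$ be the conditional probability that $b_0$ and $b^*$ have different labels. We have shown that $\mathbb E\,\eta_\Sigma=O(q^{-3})$.

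*(iv) One list for each $\Sigma$.* Fix $\Sigma$. Let $\alpha_u$ be the law of the label of $b_0$ given $u$. Let $\beta_v$ be the law of the label of $b^*$ given $\tau_ru=v$. By (ii),
$$\mathbb E_{u,r}\|\alpha_u-\beta_{\tau_ru}\|_1\le2\eta_\Sigma.$$
Since $\tau_1$ is the identity, $\mathbb E_u\|\alpha_u-\beta_u\|_1\le2D\eta_\Sigma$. The triangle inequality and (3), applied to $\beta$, now give $\mathbb E_{u,v}\|\alpha_u-\beta_v\|_1=O(\eta_\Sigma)$.

Fix $v$ with $\mathbb E_u\|\alpha_u-\beta_v\|_1=O(\eta_\Sigma)$. Let $\Lambda^*(\Sigma)$ be the projection to $M_j$ of the union of the parts that meet $\Lambda(\Sigma,v)$. By Lemma 1, (2) and (4), we have $|\Lambda^*(\Sigma)|\le2^{4\lambda/q^2}$. The law $\beta_v$ is supported on these parts and $\bot$. Hence
$$\Pr[b_0\ne\bot,\ \rho_j(b_0)\notin\Lambda^*(\Sigma)]=O(q^{-3}).\tag{8}$$

*(v) Conclusion.* Fix a direction $(\nu,i)$. An agent $b_0$ and the state of $p_0$ determine $p_0$, and hence $\Sigma$. With this state fixed, $\Sigma$ is constant as $b_0$ runs along a line in direction $(\nu,i)$. On that line, at most a fraction $2^{-\lambda/q}|\Lambda^*(\Sigma)|$ of the agents are rare and have their value in $\Lambda^*(\Sigma)$. Every pair $(b_0,p_0)$ has probability at most $1/|Z_\mu|$. So
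$$\Pr[b_0\text{ is rare in }(\nu,i),\ \rho_j(b_0)\in\Lambda^*(\Sigma)]\le|\mathcal A|\,2^{4\lambda/q^2-\lambda/q}\le q^{-3}.$$

Together with (8), this shows that $b_0$ is an agent rare in $(\nu,i)$ with probability $O(q^{-3})$. On the other hand, $p_0\in\mathcal B$ implies $b_0\in\mathcal B$, so this probability is at least $\Pr[p_0\in\mathcal B]/q$. Thus $\mathcal B$ has density $O(q^{-2})$. A uniform agent of $Z_\mu$ is therefore rare in a uniform direction with probability at most $2/q$.

If $Y$ is a function of independent variables $X_i$, then
$$\mathbf H(Y)=\sum_iI(Y;X_i\mid X_{<i})\le\sum_i\mathbf H(Y\mid X_{-i}).$$
Apply this to $\rho_j$, conditionally on $b_{-\mu}$. Each of the $q^{25}$ directions contributes at most $\lambda/q+\lambda\Pr[b\text{ is rare in that direction}]$. The sum is at most $3B_j/q$. ∎

**Proof of Theorem 2.** Let $b$ be uniform in $Z$, and let $X$ be the projection of its home to $M_1$. With probability at least $3/4$, we have $y(T_b)\le g/8$. In that case $X$ is within $gq_1^{24}/4$ hops of $\rho_1(b)$. By (4), this leaves at most $2^{B_1/4}$ possibilities for $X$. Hence $\mathbf H(X\mid\rho_1(b))\le1+B_1/4+B_1/4$.

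Lemma 5, with $\mu$ the root, now gives
$$B_1=\mathbf H(X\mid b_{-\mu})\le3B_1/q_1+1+B_1/2,$$
a contradiction. So no solution has cost at most $g/32$. Lemma 2 gives the fractional bound. ∎

### C. Step 3 of the proof

We use two published results.

**Strong form of the UGC** (Khot and Regev [17]). A unique game is a bipartite multigraph on $U\cup W$, regular on $W$, with a permutation $\pi_e$ of $[k]$ on each edge. A labeling $l$ satisfies $e=(u,w)$ if $l(w)=\pi_e(l(u))$. The UGC implies that for every $\eta>0$ there is a $k$ for which it is NP-hard to distinguish these cases:

- Some labeling satisfies all edges incident to a set $W'\subseteq W$ with $|W'|\ge(1-\eta)|W|$.
- No labeling satisfies more than a fraction $\eta$ of the edges.

**Products of functions with small influences** (Mossel [18, Theorem 1.14]). Fix a distribution on a finite product $\prod_{p\in H}\Omega_p$. Suppose that, for every split of $H$ into two sides, no nonconstant function of one side almost surely equals a function of the other. This says that all the maximal correlations are less than one. Then for every $\delta>0$ there is a $\theta>0$, independent of $k$, with the following property. If functions $f_p:\Omega_p^k\to[0,1]$ have means at least $\delta$ and all influences at most $\theta$, then $\mathbb E\prod_pf_p>0$ under $k$ independent samples. The influence of a coordinate is the expected variance when only that coordinate is resampled.

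**Lemma 6.** *Assume the UGC, and fix $g$ and $M$ as above. There are positive rationals $\zeta$ and $c(e)$, with $\sum_ec(e)y(e)\le12$, for which it is NP-hard to distinguish the following meeting instances on $M$.*

- *YES: in some solution, every edge $e$ is used by at most a fraction $c(e)-\zeta$ of the agents.*
- *NO: every solution has cost at least $g/128$.*

*Proof.* Fractional solutions are described by a finite rational linear program, so we may take the distributions $\mathcal D_p$ of Lemma 2 to be rational. Let $\zeta=1/(4y(M))$. To *enlarge* a subgraph is to replace it by all of $M$ with probability $\zeta$. Let $\mathcal D'_p$ and $\mathcal D''_p$ result from enlarging once and twice, and let $\Omega_p$ be their common support. Put
$$c(e)=\mathbb E_p\Pr_{T\sim\mathcal D''_p}[e\in T]+2\zeta .$$
Then $\sum_e c(e)y(e)\le11+4\zeta y(M)=12$.

Given a unique game, create an agent $(w,p,X)$ for each $w\in W$, $p\in Z$ and $X\in\Omega_p^k$. It has the home of $p$ and weight proportional to $(\mathcal D''_p)^{\otimes k}(X)$.

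To define the new groups, take $u\in U$, an old group $H$, and edges $e_p=(u,w_p)$ for $p\in H$. The agents $(w_p,p,X^p)$, $p\in H$, form a group whenever, for every $l\in[k]$, the subgraphs $X^p_{\pi_{e_p}(l)}$ share a vertex.

Weights are implemented by copies of an agent that all join the same groups. All copies may use the shortest of their subgraphs, so this preserves the optimum. The construction has polynomial size because $g$ and $k$ are fixed.

*Completeness.* Agent $(w,p,X)$ takes $X_{l(w)}$ if $w\in W'$, and all of $M$ otherwise. Every group has a common vertex. If $\eta\le\zeta$, this is a YES instance.

*Soundness.* Fix a solution of the new instance, and let $K$ be the number of connected subgraphs of $M$. Let $f_{w,p,T}(X)$ be the probability that agent $(w,p,X')$ uses $T$, where $X'$ is obtained by enlarging each entry of $X$ independently. Let
$$f_{u,p,T}(X)=\mathbb E_{e=(u,w)}\,f_{w,p,T}(X\circ\pi_e^{-1}).$$
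Means and influences are taken under $(\mathcal D'_p)^{\otimes k}$.

The influences of $f_{w,p,T}$ sum to at most $1/\zeta$. Indeed, it is an average of $\{0,1\}$-valued functions $f^I$, where $f^I$ depends only on the random set $I$ of entries left unchanged. By Cauchy–Schwarz, its Efron–Stein part on a set $S$ has squared norm at most $(1-\zeta)^{|S|}$ times the mean squared norm of that part of $f^I$. The claim follows from $|S|(1-\zeta)^{|S|}\le1/\zeta$.

For an old group, take its coupling and enlarge each member independently. This distribution satisfies the hypothesis of Mossel's theorem: every outcome on one side of a split occurs together with the outcome $(M,\dots,M)$ on the other. Choose one $\theta$ that works for all old groups with $\delta=1/(2K)$.

Call $u$ *influential* if some $f_{u,p,T}$ has a coordinate of influence greater than $\theta$. Suppose that at least half the edges have an influential end $u$, and label each such $u$ by such a coordinate. By convexity of influences, on at least a fraction $\theta/2$ of its edges the corresponding coordinate has influence at least $\theta/2$ on $f_{w,p,T}$. Each $w$ has at most $2K|Z|/(\zeta\theta)$ such coordinates, over all $p$ and $T$. Choosing one at random satisfies at least a fraction $\zeta\theta^2/(8K|Z|)$ of the edges in expectation. We choose $\eta$ smaller than this, so the supposition fails.

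Now let $u$ be non-influential. For each $p$, let $T_p$ be a shortest $T$ with $\mathbb Ef_{u,p,T}\ge1/(2K)$. For each old group $H$, Mossel's theorem gives $\mathbb E\prod_{p\in H}f_{u,p,T_p}>0$. So some new group uses exactly the subgraphs $T_p$, $p\in H$, and they share a vertex. Thus $(T_p)$ solves the old instance, and its cost exceeds $g/32$.

The subgraphs of mean below $1/(2K)$ have total mass at most $1/2$. Hence
$$\mathbb E_p\sum_Ty(T)\,\mathbb Ef_{u,p,T}\ge g/64 .$$
Averaging the left side over the end $u$ of a random edge gives the cost of the new solution. That cost is at least $g/128$. ∎

### D. Step 4 of the proof

Take a meeting instance from Lemma 6, with $m$ agents. By copying all agents equally often, with the copies joining the same groups, we may assume that there are at most $\zeta m$ groups. We may also assume that every agent is in a group, by adding singleton groups before copying. Let the network be $M$, with the capacities of Lemma 6. Build $\mathcal G$ with unit weights as follows.

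1. For each agent, place a source at its home. Follow it by a directed path of *copy vertices*, one for each use below.
2. For each group, create more than $mg/\min_ey(e)$ *scans*. A scan is a directed path with one vertex per member of the group. That vertex also receives an edge from its own copy vertex of that member.
3. Combine the last vertices of a group's scans by a binary in-tree. Combine the roots of these trees by a binary in-tree ending at the sink, which is placed at any vertex.

This DAG has polynomial size, and all its in-degrees and out-degrees are at most two.

**YES case.** Send the source of $p$ along $T_p$, and recompute its copies wherever they are needed. Compute the scans and in-tree of each group at its meeting vertex, and send the single result to the sink. The load on $e$ is at most $m(c(e)-\zeta)+\zeta m=mc(e)$. So $R\ge1/m$.

**NO case.** Suppose that an embedding has $\sum_er_{\mathcal E}(e)y(e)<mg/128$. Then every group has a scan in which $E_\omega=\emptyset$ for all vertices $\omega$. A network vertex $v$ that computes the last vertex of this scan must compute all of it.

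For each agent $p$, take the links that carry its source or any of its copies. Let $T_p$ be their component containing the home of $p$. Following Definition 1 backward along the path of copies shows that $v\in T_p$ for every member $p$ of the group. So $(T_p)$ is a solution of cost less than $g/128$, a contradiction. By (1), $R\le1536/(mg)$.

The two cases differ by a factor $g/1536$. Given a large $n$, take the largest power of two $g$ with $2q_1^{25}g\le\log n$. Add pendant vertices to $M$ until it has $n$ vertices. This does not change the rate, since any computation at a new pendant vertex can be moved to its neighbor. As $g=\Omega(\log n)$, Theorem 1 follows. ∎

**Remark 1.** If the copy vertices are omitted and the sources feed the scans directly, the YES embedding computes every value once. Under the UGC, the same hardness therefore holds for the restricted program R-CALP of [1], with unit weights and in-degree two but unbounded out-degree.

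## IV. Algorithm for Tree Networks

The two-vertex algorithm of [1] uses submodular minimization. We show that optimal solutions of the two-vertex problems at all edges of a tree can be chosen consistently.

For $J\subseteq\Omega$, let $f(J)$ be the weight of the vertices outside $J$ that have a successor in $J$. This function is submodular, because $f(J)=w(J\cup\operatorname{pred}J)-w(J)$.

For $S\subseteq V$, call a pair $P\subseteq J\subseteq\Omega$ *feasible* if $P$ contains all terminals located in $S$ and $J$ contains no other terminal. Put
$$\Psi(P,J)=f(J)+f(\Omega\setminus P),\qquad \operatorname{dem}(S)=\min_{\text{feasible }(P,J)}\Psi(P,J).$$

Given an embedding, take $P=\{\omega:A_\omega\subseteq S\}$ and $J=\{\omega:A_\omega\cap S\ne\emptyset\}$. Then $\Psi(P,J)$ is the weight of the values computed on only one side of the cut and needed on the other. Each of them crosses the cut. Writing $c(S)$ for the capacity of the cut, and omitting cuts with zero demand, we get
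$$R(\mathcal N,\mathcal G)\le R_{\rm cut}:=\min_S\frac{c(S)}{\operatorname{dem}(S)}.\tag{9}$$

**Theorem 3.** *If $\mathcal N$ is a tree, one can find in polynomial time a single embedding whose load on each edge is $\operatorname{dem}(S)$, where $S$ is a side of that edge. This embedding achieves the maximum rate.*

*Proof.* The feasible pairs for $S$ form a lattice under componentwise union and intersection, and $\Psi$ is submodular on it. So the least minimizer exists and can be found in polynomial time [19].

Root the tree. For each side $S$ not containing the root, let $(P_S,J_S)$ be its least minimizer. For the opposite side $\bar S$, use $(\Omega\setminus J_S,\Omega\setminus P_S)$, which is a minimizer for $\bar S$.

We claim that $S\subseteq S'$ implies $P_S\subseteq P_{S'}$ and $J_S\subseteq J_{S'}$. The intersection of the two pairs is feasible for $S$, and their union is feasible for $S'$. By submodularity, the intersection is a minimizer for $S$. If $S$ does not contain the root, minimality proves the claim. Otherwise apply that case to $\bar S'\subseteq\bar S$.

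Let $A_\omega$ be the intersection of all sides $S$ with $\omega\in P_S$, or $V$ if there are none. Any two of these sides intersect, by the claim and because $P_S\cap P_{\bar S}=\emptyset$. Pairwise intersecting subtrees of a tree have a common vertex, so $A_\omega$ is a nonempty subtree. For a terminal, it is the prescribed vertex.

If $\omega\notin J_S$, then $\omega\in P_{\bar S}$, so $A_\omega$ misses $S$. If $\omega\in J_S$, then by the claim $S$ meets every side used to define $A_\omega$, and hence meets $A_\omega$. Thus $A_\omega$ meets $S$ exactly when $\omega\in J_S$.

Send $\omega$ along shortest paths from $A_\omega$ to the vertices that need it. It crosses an edge exactly when it is computed only on one side and needed on the other. The load is therefore $\Psi(P_S,J_S)=\operatorname{dem}(S)$. Optimality follows from (9). ∎

## V. Approximation Algorithm for General Networks

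**Theorem 4.** *For every network on $n$ vertices and every DAG $\mathcal G$, a feasible solution of CALP with rate $R_{\rm cut}/O(\log n)$ can be found in polynomial time. In particular, CALP has an $O(\log n)$-approximation.*

*Proof.* A decomposition tree of $\mathcal N$ has leaf set $V$. Its internal nodes are mapped to network vertices, and its edges to paths between the corresponding vertices. Each tree edge $a$ induces a cut $S_a$ of $V$. Räcke [15] constructs in polynomial time a distribution on polynomially many such trees for which
$$\mathbb E\sum_{a:\ e\text{ lies on the path of }a}c(S_a)\le O(\log n)\,c(e)\qquad\text{for every }e\in E.$$

Apply Theorem 3 to each tree, and map the resulting embedding into $\mathcal N$. A tree edge $a$ has load $\operatorname{dem}(S_a)\le c(S_a)/R_{\rm cut}$. So the expected load on $e$ is at most $O(\log n)\,c(e)/R_{\rm cut}$. Scale the distribution of embeddings until a capacity constraint is tight. This gives the stated rate, and (9) gives the approximation ratio. ∎

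## VI. Discussion

Assuming the UGC and P $\ne$ NP, Theorems 1 and 4 determine the approximability of CALP up to a constant factor. The constant $\kappa$ in our proof is very small, and the construction needs large $n$. It therefore does not improve the bound of [1] for networks with three vertices. Two natural next questions are the leading constant in the logarithmic threshold and the best ratio on planar networks.

## Appendix A. Proof of Lemma 1

Fix $j<h$, and write $q=q_j$ and $\lambda=\lambda_j$. For $1\le i\le j+1$, take the subtree of an index of level $i$, truncated at level $j+1$. Let $X_i$ be the graph on the settings of its coordinates, with its moves as edges. Let $F_i$ be the Cartesian product of $q_i^{24}$ copies of $X_i$. Then $M_{j+1}=F_1$.

For $i\le j$, call the moves at the root of this subtree *top edges* of $X_i$, and the other moves *fiber edges*. The fiber edges form disjoint copies of $F_{i+1}$. For a connected subgraph $H$, let $\operatorname{cyc}(H)$ be its cycle rank after all its fiber edges are contracted.

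### A. Small subgraphs have few cycles through top edges

This is an exposure argument of the kind used in [9, Lemma 4].

**Lemma 7.** *With positive probability, the following holds for all $i\le j<h$. Every connected subgraph $H$ of $X_i$ with at most $2^{2\lambda}$ vertices satisfies*
$$\operatorname{cyc}(H)\le\delta|E(H)|+\Delta,\qquad\text{where }\delta=q^{28}/g,\quad\Delta=q^{52}.$$

*Proof.* Condition on all permutations except those by which level-$i$ moves act on level $j+1$. Specify a walk of length $v\le2^{4\lambda}$ by its start and its sequence of moves and inverse moves. There are at most $|M|2^{qv}$ specifications.

Call a step a *hit* if it uses a top edge for the first time and ends at a vertex already visited. Expose the remaining permutations along the walk. Each acts on at least $2^{8\lambda}$ points. So, given the past, a step is a hit with probability at most $(v+1)/(2^{8\lambda}-v)\le2^{-3\lambda}$.

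A specified walk has at least $k$ hits with probability at most $2^v2^{-3\lambda k}$. Hence the probability that some walk of length $v$ has at least $(\log|M|+qv)/\lambda$ hits is at most $|M|^{-2}2^{-v}$. The sum over $v,i,j$ is less than one. Fix an outcome with no such walk.

Now traverse $H$ recursively. On first entering a component of its fiber edges, tour that component completely. Then tour it again, crossing and returning along every unused top edge, and recursing whenever a new component is entered. This walk has length at most $4|E(H)|\le2^{4\lambda}$ and has exactly $\operatorname{cyc}(H)$ hits. Thus $\operatorname{cyc}(H)\le(\log|M|+4q|E(H)|)/\lambda$, and (2) completes the proof. ∎

### B. Turning top edges into bridges

**Lemma 8.** *Let $H$ be a finite multigraph with top and fiber edges. Suppose that every connected subgraph $H'$ satisfies $\operatorname{cyc}(H')\le\delta|E(H')|+\Delta$, where $\Delta\ge1$. Let $\ell$ be a positive integer with $30\delta\ell\le1$. One can designate some top edges as core edges, and delete a random set of edges containing each edge with probability at most $2/\ell$, so that:*

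1. *Every surviving top edge that is not a core edge is a bridge.*
2. *After these bridges are also removed, each component either has no top edge or has diameter at most $32\Delta\ell$ hops in $H$.*

*Proof.* *Fiber distance* means hop distance using only fiber edges of $H$. Maintain a set of *active* top edges, initially all of them. Each has two ends, which we regard as distinct objects.

Link two active ends if their fiber distance is at most $2\ell$, and call the resulting connected classes *clusters*. The *region* of a cluster is the set of vertices within fiber distance $\ell$ of it. To *fence* a cluster, choose $d$ uniformly in $\{0,\dots,\ell-1\}$ and delete all fiber edges joining fiber distances $d$ and $d+1$ from it.

The active edges form a multigraph on the clusters. Take a component $C$ and apply one of the following rules. Then recompute the clusters and repeat until no active edge remains. Distances are always measured in the original $H$.

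*Rule (a).* If $C$ has a cluster of degree one, fence it and deactivate its edge.

Otherwise $C$ has cycle rank $k\ge1$. Call its clusters of degree at least three *branch clusters*. If there are none, designate one cluster as a branch cluster. The edges of $C$ split into at most $3k$ *threads*, which are paths or cycles between branch clusters with interior degrees two. The branch clusters contain at most $6k$ ends. Define the length of a thread as its number of top edges, plus the fiber distance between the two ends of each interior cluster.

*Rule (b).* Suppose that some thread has length at least $\ell$. We associate one cut with each unit of its length. Each of its top edges is a cut. For an interior cluster with ends at fiber distance $d$, and each $0\le z<d$, another cut consists of the fiber edges in its region that join fiber distances $z$ and $z+1$ from the first end. These cuts are disjoint. Delete a uniformly chosen one, fence the interior clusters, and deactivate the thread.

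*Rule (c).* Suppose that all threads are shorter than $\ell$. Take the edges of $C$, and connect the ends within each cluster by shortest fiber paths along a spanning tree of links. This gives a connected subgraph $H'$ with at most $3k\ell+12k\ell$ edges and $\operatorname{cyc}(H')\ge k$. Hence $k\le15\delta k\ell+\Delta$, so $k\le2\Delta$ and $|E(H')|\le30\Delta\ell$. Fence all clusters of $C$, and deactivate its edges as core edges.

A fenced cluster loses all its active ends, and its fiber distance from every other end active at that time exceeds $2\ell$. So the regions of all fenced clusters are pairwise disjoint. Each edge is exposed to at most one fence and one choice of cut. This gives the probability bound $2/\ell$.

Consider a surviving cycle with a top edge, and the first rule that deactivates one of its top edges. All its top edges are active when that rule starts. A fiber segment of the cycle that begins in a cluster fenced by this rule stays in that cluster's region. It must therefore finish at another end of the same cluster.

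This is impossible under (a). Under (b), the cycle must traverse the whole thread and hence every one of its cuts, which is also impossible. Under (c), all top edges of the cycle belong to $C$ and are core edges. This proves property 1.

For property 2, a component containing a core edge of $C$ stays in the regions fenced for $C$. All its vertices are within $\ell$ hops of $H'$. Its diameter is at most $30\Delta\ell+2\ell$. ∎

### C. Constructing the partition

Put $\ell=g2^{-q/4}$. This is a positive integer because $j<h$, and $30\delta\ell\le1$. On $X_i$ and $F_i$, let $\bar d$ be the hop distance after erasing level $j+1$.

Say that one of these graphs has property $(R,\beta)$ if every set of at most $2^{2\lambda}$ vertices has a random partition with parts of $\bar d$-diameter at most $R$, in which each edge inside the set is cut with probability at most $\beta$. On $F_{j+1}$ we have $\bar d=0$, so it has property $(32\Delta\ell,0)$.

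*From $F_{i+1}$ to $X_i$.* Suppose that $F_{i+1}$ has property $(R,\beta)$, with $R\ge32\Delta\ell$ an integer. Let $U$ be a set of at most $2^{2\lambda}$ vertices of $X_i$. Apply Lemma 8 to $X_i[U]$, as permitted by Lemma 7. Also partition $U$ inside each copy of $F_{i+1}$, and delete the fiber edges that are cut. What remains is a forest of *pieces* joined by bridges, where each piece has $\bar d$-diameter at most $R$.

Root each tree of pieces. In a non-root piece $P$, let $o_P$ be the endpoint of the bridge to its parent. In a root piece, choose any vertex $o_P$ and give it height zero. For $x\in P$ put
$$\operatorname{ht}(x)=\operatorname{ht}(o_P)+\bar d(o_P,x),$$
and let the height increase by one across each bridge from parent to child. Heights change by at most one along surviving edges.

Choose $z$ uniformly in $\{0,\dots,R-1\}$, and delete the edges across which $\lfloor(\operatorname{ht}+z)/R\rfloor$ changes. Each is deleted with probability at most $1/R\le1/\ell$. Use the remaining components as parts.

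Consider a vertex $x$ of a component, outside the piece of that component nearest the root. Its route to that piece enters at a vertex $x'$ of the same component, and $\bar d(x,x')\le\operatorname{ht}(x)-\operatorname{ht}(x')<R$. So the component has diameter at most $3R$. Thus $X_i$ has property $(3R,\beta+3/\ell)$.

*From $X_i$ to $F_i$.* Partition the projection of the set to each factor, and take the product partition. An edge changes only one factor, so the bound on the cut probability is unchanged. The diameter bound is multiplied by $q_i^{24}$.

After $j$ rounds, $M_{j+1}$ has property $(32\cdot3^jN_j\Delta\ell,\ 3j/\ell)$. These quantities are at most $g2^{-q/5}$ and $2^{q/3}/g$, respectively. ∎

## Appendix B. Proof of Lemma 2

**The distributions.** Let $p=(x,a)$, and let $z$ assign a bit to each non-root index. Start at $x$ and process the levels in increasing order, applying $\sigma_{\nu,s_\nu}$ whenever $z_\nu=1$. This is a walk of length at most $\sum_j2^{-j}\le1$. Call its endpoint $\Phi(p,z)$.

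A *sample* for $p$ is the vector $z_\nu=\mathbf 1[\xi_\nu>0]$, where the $\xi_\nu$ are independent Gaussians of variance one. At level $j$, the mean of $\xi_\nu$ is $q_j(2t_\nu/L_j-1)$.

A *variant* of a sample is obtained by setting any chosen bits with $t_\nu\le1$ to $0$, and any chosen bits with $t_\nu=L_j-1$ to $1$. Such a bit differs from this preferred value with probability at most $e^{-q_j^2/4}$. So the expected number of variants is at most $\exp(\sum_jN_je^{-q_j^2/4})\le e$.

Let $T_p$ be the union of the walks for all variants of four independent samples. Its expected length is at most $4e<11$.

**Coupling the bits.** Fix a group built from an agent $b$. Call an index of level $j$ *free* if its clock in $b$ is neither $0$ nor $L_j-1$. For each member $p$, including $b$, let $P_p$ be the law of its Gaussians at the free indices. Let $f_p=dP_p/dP_b$. Expectations below are under $P_b$.

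If $p$ was obtained by ticks at level $j$, then $P_p$ is a translate of $P_b$ by a vector of squared norm
$$v\le q_j^{12}(2q_j/L_j)^2=4/q_j^2 .$$
Thus $\ln f_p$ is Gaussian with mean $-v/2$ and variance $v$. For $G_p=\max(f_p,1/f_p)$, the Gaussian tail bound and Cauchy–Schwarz give $\mathbb E[G_p^3\,\mathbf 1_{G_p>1.1}]\le e^{-\Omega(q_j^2)}$. There are at most $N_{j-1}2^{q_j}$ such members. Hence $G=\max_pG_p$ satisfies
$$\mathbb E\,G^3\le1.1^3+\sum_jN_{j-1}2^{q_j}e^{-\Omega(q_j^2)}\le2 .$$

Let $P^*$ have density proportional to $1/G$ with respect to $P_b$. We have $1/2\le\mathbb E[1/G]\le1$ and $1/G\le f_p\le G$. So $P^*\le2P_p$, and for every event $S$,
$$P_p(S)^2\le\mathbb E[G\mathbf 1_S]^2\le\mathbb E[\mathbf 1_S/G]\,\mathbb E[G^3]\le2P^*(S).$$
With $u=P_p(S)$, it follows that
$$P^*(S)\ge\max(u^2/2,\ 2u-1)\ge u^4 .\tag{10}$$
The first term in the maximum suffices for $u\le1/\sqrt2$, and the second for the remaining $u$.

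Apply (10) to sets of free bit vectors. It is Hall's condition for coupling one vector drawn from $P^*$ with four independent vectors drawn from $P_p$, so that the first always equals one of the four. Draw one vector $z$ from $P^*$. Conditionally on it, draw the free bits of each member's four samples from these couplings. Draw all other bits independently. Every $T_p$ then has its prescribed law.

**The common vertex.** Extend $z$ by $0$ where the clock of $b$ is $0$, and by $1$ where it is $L_j-1$. Then $z$ is a variant of a sample of $b$, so $\Phi(b,z)\in T_b$.

Let $b\to_\mu p$ be another member. Obtain $z^p$ from $z$ by setting to $0$ the bits at the indices that wrapped. Then $z^p$ is a variant of a sample of $p$. The clocks of $b$ at $\mu$ and its ancestors are zero, so the walk for $z$ makes no move at those indices. Each move at a wrapped child of $\mu$ therefore commutes with all earlier moves of the walk. Performing the wrapped moves first takes the home of $b$ to the home of $p$. The remaining moves are exactly those of the walk for $(p,z^p)$.

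Hence $\Phi(b,z)=\Phi(p,z^p)\in T_p$. All members of the group contain this vertex. ∎
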